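# Characterizing Complete Selections of Primary Effects: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fink and Yang stated that planning with primary effects is complete exactly when every operator has a replacing plan, and that the costs of these plans determine the greatest cost increase. We show that both claims are false as printed. We then give a corrected theorem, which is still an equivalence and an exact cost formula, and which holds in the same class of domains. Its proof is short: primary-effect justified plans are walks in a graph of goals, and walks can be concatenated. We also show that the added conditions are needed, and we identify a case in which the printed statement holds.

## 1 Introduction

### 1.1 Planning with Primary Effects

A planner can narrow its search by marking some effects of each operator as *primary* and adding the operator to a plan only for one of those effects. This restriction may destroy all solutions of a problem, or all cheap ones. The main theorem of [Fink and Yang, 1993, Theorem 1] proposes a test for both dangers. For each operator and state, the test asks for one *replacing plan*, which reproduces all side effects of the operator together.

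The theorem comes with a proof sketch, which substitutes replacing plans for the operators of a solution, from last to first. The sketch needs the inserted operators to be justified in the new solution. However, they are only known to be justified when the whole goal of the replacing plan is wanted, and the solution may need just a part of that goal.

This sketch is the only earlier proof we have examined, and we know of no published correction. We have not consulted the later journal treatment [Fink and Yang, 1997], and our counterexamples concern the 1993 statement.

### 1.2 Overview of the Results

We do not prove the printed theorem, because it is false. A domain with three atoms and three operators refutes its completeness claim, and a fourth operator makes its cost formula wrong by an arbitrary factor.

Instead, we prove the theorem with one quantifier added: the test must cover every *subset* of the goal of a replacing plan (Theorem 1). A single argument gives both completeness and optimality. It uses one elementary lemma, proved below, and it never substitutes into a plan or rechecks justifications after a substitution. Section 4 compares the two statements and recovers the true parts of the printed one.

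The tools are classical. The graph of goals is that of goal regression [Waldinger, 1977], restricted to primary effects. Bounding the stretch of a path edge by edge is the standard argument for graph spanners [Peleg and Schäffer, 1989]. The definitions, the last-to-first order, and the use of one-operator problems for necessity come from [Fink and Yang, 1993].

## 2 A Motivating Example

### 2.1 Planning Domain

A domain has finitely many ground atoms and operators. A *state* contains exactly one of the literals $p,\neg p$ for each atom $p$, and a *goal* is any set of literals. An operator $\alpha$ has preconditions $\mathit{Pre}(\alpha)$, a consistent set of effects $\mathit{Eff}(\alpha)$, and a positive cost. It *achieves* the members of $\mathit{Eff}(\alpha)$. A selected subset $\mathit{Prim}(\alpha)$ of its effects is *primary*, and the others are *side effects*.

The operator is *applicable* in $S$ if $\mathit{Pre}(\alpha)\subseteq S$, and then it leads to the state

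$$\alpha(S)=(S-\neg\mathit{Eff}(\alpha))\cup\mathit{Eff}(\alpha),$$

where $\neg L$ denotes the set of negations of the literals in $L$. A *plan* is a finite, possibly empty, sequence of operators, and its cost is the sum of their costs. It *solves* the problem $(S,G)$ if it can be executed from $S$ and ends in a state that includes $G$.

Our example borrows the fireplace from the introduction of Fink and Yang's paper. Its atoms say that the room is *warm*, that the kettle is *hot*, and that we have *ash* for the garden.

| operator | preconditions | primary effects | side effects | cost |
|---|---|---|---|---|
| *fireplace* | ¬warm, ¬hot, ¬ash | warm | hot, ash | 1 |
| *stove* | ¬warm, ¬hot, ¬ash | hot | warm, ash | 1 |
| *cool* | none | ¬warm, ¬hot | none | 1 |
| *buy* | ¬ash | ash | none | $K>1$ |

Let $D$ be the domain with the first three operators, and $D_K$ the domain with all four. Let $I$ be the state in which all three atoms are false.

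### 2.2 The Completeness Problem

In $D$, the stove reproduces the side effects of the fireplace, and we may use it because one of them, *hot*, is its primary effect. Symmetrically, the fireplace can replace the stove.

Now suppose that we want only ash. The plan (*fireplace*) works, but it does not use its primary effect. Replacement gives (*stove*), which has the same defect, and another replacement brings back (*fireplace*). The goal $\{\mathit{hot},\mathit{ash}\}$ can be reached through primary effects, while its subset $\{\mathit{ash}\}$ cannot. A test of completeness must therefore look at subsets.

## 3 Characterizing Primary Effects

### 3.1 Primary-Effect Restricted Planning

We first restate the notions of [Fink and Yang, 1993].

**Definition 1** *In a solution of $(S,G)$, an effect $l$ of a step is* justified *if*

- *$l\in G$ and no later step achieves $l$, or*
- *$l$ is a precondition of a later step that has a justified effect, and no step between the two achieves $l$.*

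*The solution is* primary-effect justified *if each of its steps has a justified primary effect.*

**Definition 2** *A selection of primary effects is* complete *if every solvable problem has a primary-effect justified solution. Its* greatest cost increase *is then the least $C\ge1$ such that every problem solved by a plan $\Pi$ has a primary-effect justified solution of cost at most $C\cdot\mathrm{cost}(\Pi)$.*

For a goal $G$ and an operator $\alpha$, put

$$G^\alpha=(G-\mathit{Eff}(\alpha))\cup\mathit{Pre}(\alpha).$$

The formula for $\alpha(S)$ gives

$$\alpha\text{ is applicable in }S\text{ and }G\subseteq\alpha(S)\iff G\cap\neg\mathit{Eff}(\alpha)=\emptyset\text{ and }G^\alpha\subseteq S.\tag{1}$$

The *goal graph* has the goals as its vertices. It has an arc $G\to G^\alpha$, with label $\alpha$ and cost $\mathrm{cost}(\alpha)$, whenever $G$ meets $\mathit{Prim}(\alpha)$ and is disjoint from $\neg\mathit{Eff}(\alpha)$. This graph does not depend on an initial state.

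**Lemma 1** *A plan is a primary-effect justified solution of $(S,G)$ if and only if, read backwards, it labels a walk from $G$ to a subset of $S$.*

**Proof** We use induction on the length of the plan. For the empty plan, both sides say that $G\subseteq S$.

Consider a plan $(\Pi,\alpha)$. By (1), it solves $(S,G)$ exactly when $G\cap\neg\mathit{Eff}(\alpha)=\emptyset$ and $\Pi$ solves $(S,G^\alpha)$. The justified effects of its last step are those in $G$. Hence both sides of the lemma require the arc $G\to G^\alpha$ labelled $\alpha$, and we may assume that it exists.

An effect $l$ of a step of $\Pi$ is then justified by $G$ or by a precondition of $\alpha$ exactly when $l\in G^\alpha$ and no later step of $\Pi$ achieves $l$. This is the first clause of Definition 1 for $\Pi$ with goal $G^\alpha$. The second clause, between two steps of $\Pi$, is the same for both plans, so the steps of $\Pi$ have the same justified effects in both. Now apply the induction hypothesis to $\Pi$ and $G^\alpha$. □

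### 3.2 Necessary and Sufficient Condition of Completeness

Let $\alpha$ be applicable in $S$. A *side goal* of $\alpha$ in $S$ is any subset of $\alpha(S)-\mathit{Prim}(\alpha)$. We write $c(S,G)$ for the least cost of a primary-effect justified solution of $(S,G)$, when there is one.

**Theorem 1** *Let $(S,\alpha,G)$ range over the triples in which $\alpha$ is applicable in $S$ and $G$ is a side goal of $\alpha$ in $S$.*

[Completeness] *A selection of primary effects is complete if and only if, for every such triple, $(S,G)$ has a primary-effect justified solution.*

[Optimality] *The greatest cost increase of a complete selection equals*

$$\max\left\{1,\ \max_{(S,\alpha,G)}\frac{c(S,G)}{\mathrm{cost}(\alpha)}\right\}.$$

**Proof** The plan $(\alpha)$ solves $(S,G)$ for every such triple. Thus the condition is necessary, and the greatest cost increase is at least the displayed value.

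Conversely, assume the condition, and let $C$ be the displayed value. Let $\Pi=(\alpha_1,\dots,\alpha_n)$ solve $(S_0,G)$, passing through the states $S_0,\dots,S_n$. From every $H\subseteq S_i$ with $i\geq1$, there is a walk to a subset of $S_{i-1}$ of cost at most $C\cdot\mathrm{cost}(\alpha_i)$:

- If $H$ meets $\mathit{Prim}(\alpha_i)$, then by (1) the single arc labelled $\alpha_i$ is such a walk.
- Otherwise, $H$ is a side goal of $\alpha_i$ in $S_{i-1}$, and the condition and Lemma 1 supply the walk.

Start at $G\subseteq S_n$ and follow these walks for $i=n,\dots,1$. We reach a subset of $S_0$ at cost at most $C\cdot\mathrm{cost}(\Pi)$. By Lemma 1, this walk gives a primary-effect justified solution of $(S_0,G)$, which proves both parts. □

## 4 Comparison with Replacing Plans

A *replacing plan* for $\alpha$ in $S$ is a primary-effect justified plan from $S$ for the largest side goal, $\alpha(S)-\mathit{Prim}(\alpha)$. This goal is given explicitly in [Fink and Yang, 1993, Section 4.2]. Their Section 3.2 can be read as also keeping in the goal the primary effects that already hold in $S$. The arguments below apply to either version.

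Let $C_r$ be the maximum, over $S$ and $\alpha$, of the cost of an optimal replacing plan divided by $\mathrm{cost}(\alpha)$. The printed theorem asserts that completeness is equivalent to the existence of all replacing plans, and that the greatest cost increase equals $\max\{1,C_r\}$.

### 4.1 Why One Replacing Plan Is Not Enough

**Theorem 2** *In both $D$ and $D_K$, all replacing plans exist and $C_r=1$. However, the selection in $D$ is incomplete, and the selection in $D_K$ is complete with greatest cost increase $K$.*

**Proof** The operators *cool* and *buy* have no side effects. Their side goals therefore hold before execution, and the empty plan solves them. The operators *fireplace* and *stove* are applicable only in $I$, and they lead to the same state. The primary effect of each is a side effect of the other, so each is an optimal replacing plan for the other. Hence $C_r=1$.

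The problem $(I,\{\mathit{ash}\})$ is solved by (*fireplace*). The literals *warm* and *hot* are neither goals of this problem nor preconditions of any operator. So a primary-effect justified solution contains neither *fireplace* nor *stove*. In $D$ no other operator achieves *ash*, and the selection is incomplete. In $D_K$ we get $c(I,\{\mathit{ash}\})=K$.

In $D_K$, the side goals $\emptyset$, $\{\mathit{hot}\}$, $\{\mathit{hot},\mathit{ash}\}$, $\{\mathit{ash}\}$ of *fireplace* thus have costs $0,1,1,K$, and *stove* is symmetric. Theorem 1 gives completeness and the value $K$. □

Two other readings also fail to rescue the printed statement.

- If goals must be full states, the same proof of incompleteness applies to $\{\neg\mathit{warm},\neg\mathit{hot},\mathit{ash}\}$, which (*fireplace*, *cool*) reaches from $I$.
- If a replacing plan must achieve each side effect *as a primary effect*, necessity fails in $D_K$. A replacement for *fireplace* would need both *stove* and *buy*, and each of these permanently disables the other.

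Next we show that a test that chooses side goals by looking only at the state and the operator's effects cannot omit any of them, except those that already hold.

**Theorem 3** *Let $G\not\subseteq S$ be a side goal of $\alpha$ in $S$. There is a domain containing $\alpha$, with its preconditions strengthened to $S$, in which $(S,G)$ is the only solvable problem without a primary-effect justified solution.*

**Proof** Let $T=\alpha(S)$, and let $T_l$ be $T$ with the literal $l$ negated. Besides $\alpha$, take one operator $\beta_l$ with preconditions $S$ for each $l\in T$:

- If $l\notin G$, its effects are $T$, and only $l$ is primary.
- If $l\in G$, its effects are $T_l$, and all of them are primary.

The plan $(\alpha)$ solves $(S,G)$. No arc leaves $G$, since every operator either has no primary effect in $G$ or negates a literal of $G$. By Lemma 1, $(S,G)$ has no primary-effect justified solution.

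Operators are applicable only in $S$. So any other solvable problem that the empty plan does not solve has the form $(S,H)$, where $H\neq G$ is a nonempty subset of $T$ or of some $T_l$ with $l\in G$. If $H\subseteq T_l$ for some $l\in G$, then $(\beta_l)$ is a primary-effect justified solution. Otherwise $G\subsetneq H\subseteq T$, and we use $(\beta_l)$ for any $l\in H-G$. □

### 4.2 When One Replacing Plan Is Enough

Call a replacing plan *strict* if it relies on no side effect of its own steps. Formally, every arc $G\to G^\beta$ of its walk must satisfy $G\cap\mathit{Eff}(\beta)\subseteq\mathit{Prim}(\beta)$. For example, a replacing plan made of operators without side effects is strict. This covers the replacement of *break* by three *go* steps in Fink and Yang's robot domain, once both effects of *go* are primary.

**Theorem 4**

1. *For every complete selection, all replacing plans exist, and the greatest cost increase is at least $\max\{1,C_r\}$.*
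2. *If every operator has a strict replacing plan in every state where it is applicable, the selection is complete. If these plans can be chosen optimal among all replacing plans, the greatest cost increase equals $\max\{1,C_r\}$.*

**Proof** Part 1 holds because $(\alpha)$ reaches the goal of a replacing plan for $\alpha$.

For part 2, consider an arc $G\to G^\beta$ in the walk of a strict replacing plan for $\alpha$ in $S$, and let $H\subseteq G$. If $H$ meets $\mathit{Eff}(\beta)$, it meets $\mathit{Prim}(\beta)$, so there is an arc $H\to H^\beta$, and $H^\beta\subseteq G^\beta$. Otherwise $H\subseteq G^\beta$ already.

Thus every side goal can follow the walk, skipping some steps, to a subset of $S$ at no greater cost. Lemma 1 and Theorem 1 give completeness and the upper bound, and part 1 gives equality. □

## 5 Conclusions

The replacing-plan criterion of Fink and Yang is necessary for completeness and gives a lower bound on the cost increase. In general it is not sufficient, and it gives no upper bound. Testing all side goals restores both the equivalence and the exact formula, and the proof reduces to concatenating walks in the goal graph. The example generator of their learning algorithm uses only the largest side goal; we have not analyzed the consequences for that algorithm or its sample bound.
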